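# CONVERGENT LEARNING RATES FOR EVERY MOMENT OF LINEAR SGD WITH GAUSSIAN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study SGD with batch size one and a constant learning rate on noiseless least squares, with independent centered Gaussian observations of covariance $H$. The largest convergent learning rate is known for the second moment of the error. We extend this to the $p$th moment, for every real $p>0$ and every positive definite $H$. If $\alpha_p$ is the largest such rate, an explicit function of the spectrum gives $2/\alpha_p$ to within $C\|H\|\log(p+2)$, where $C$ is an absolute constant. The formula is therefore asymptotically exact whenever $p$ or the effective rank of $H$ grows. With Gaussian label noise it also gives the tail index of the stationary distribution up to a logarithmic error, provided the learning rate $\alpha$ keeps $2/\alpha$ above $\operatorname{Tr}H$ by a logarithmic margin.

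## 1 Overview

We work in the Gaussian setting of Bulatov and Grossman [2]. The observations $x_1,x_2,\ldots$ are independent $N(0,H)$ vectors in $\mathbb R^d$, and $H$ has eigenvalues $s_1\ge\dots\ge s_d>0$. Labels are $y_k=x_k'w^*$. With learning rate $\alpha>0$ and batch size one, the error $\eta_k=w_k-w^*$ satisfies

$$\eta_k=A_k\eta_{k-1},\qquad A_k=I-\alpha x_kx_k' \tag{1}$$

Three thresholds will appear:

- $\alpha_m$, below which each step decreases $E\|\eta_k\|^2$
- $\alpha_a$, below which $E\|\eta_k\|^2\to0$
- $\alpha_p$, the supremum of the rates for which $E\|\eta_k\|^p\to0$, so that $\alpha_2=\alpha_a$

The first two are computed in [2]:

$$\frac2{\alpha_m}=2\|H\|+\operatorname{Tr}H,\qquad \frac2{\alpha_a}=\lambda_{\max}\big(2\operatorname{diag}(s)+s\mathbf 1'\big) \tag{2}$$

The third is governed by the growth rate

$$\rho_p=\lim_{k\to\infty}\big(E\|A_k\cdots A_1\|^p\big)^{1/k}$$

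For every $\eta_0\ne0$, the $p$th moment tends to zero exactly when $\rho_p<1$, and it grows exponentially when $\rho_p>1$ (Section 3.1).

To state the formula for $\alpha_p$, define

$$L(\mu,z)=\log\frac{2z}{\sqrt{(z+1)(z+1-2\mu)}+\sqrt{(z-1)(z-1+2\mu)}} \tag{3}$$

$$\Phi_p(\tau)=\min_{z>\max(1,\,2\tau s_1-1)}\Big[p\log z+\sum_{i=1}^dL(\tau s_i,z)\Big] \tag{4}$$

$$\Lambda_p=\sup_{\tau>0}\frac{2\Phi_p(\tau)}{\tau},\qquad R_p=\max\{\operatorname{Tr}H,\ \Lambda_p\} \tag{5}$$

This is an optimization over two real numbers, whatever the values of $d$ and $p$.

**Theorem.** *There is an absolute constant $C$ with the following property. Take any dimension $d$, any $H\succ0$ and any real $p>0$ in the model of Eq 1, and let $\varepsilon=C\|H\|\log(p+2)$. If $2/\alpha\ge R_p+\varepsilon$ then $\rho_p<1$. If $2/\alpha\le R_p-\varepsilon$ then $\rho_p>1$. In particular*

$$\Big|\frac2{\alpha_p}-R_p\Big|\le C\|H\|\log(p+2) \tag{6}$$

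Let $r=\operatorname{Tr}H/\|H\|$ be the effective rank. We have $R_p\ge\max(p,r)\|H\|$, so the relative error in Eq 6 is $O\big(\log(p+2)/(p+r)\big)$. It tends to zero as $p+r\to\infty$, with no condition on the shape of the spectrum.

We also prove three related statements in the same model.

**Closed form.** Let $c_0=4\max_{z>1}\frac{\log z}{z+1}\approx1.1139$. Then

$$c_0p\|H\|\le\Lambda_p\le c_0p\|H\|+\frac{6\operatorname{Tr}H^2}{\|H\|} \tag{7}$$

**Growth rate.** For every even $p\ge2$ and every $\alpha>0$,

$$\frac{e^{\Gamma}}{37p^5}\le\rho_p\le 11p\,e^{\Gamma},\qquad \Gamma=\sup_{\tau>0}\Big(\Phi_p(\tau)-\frac\tau\alpha\Big) \tag{8}$$

**Tail index.** Add independent $N(0,\sigma^2)$ noise to the labels, with $\sigma>0$, and put $\ell=\log\big(2+1/(\alpha\|H\|)\big)$. There is an absolute constant $C'$ such that the following holds whenever $2/\alpha\ge\operatorname{Tr}H+C'\|H\|\ell$. SGD has a stationary error $\eta_\infty$, the equation $\Lambda_p=2/\alpha$ has a unique solution $p=\hat\kappa$, and

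$$\Big|\sup\{p:E\|\eta_\infty\|^p<\infty\}-\hat\kappa\Big|\le C'\ell \tag{9}$$

The constants are not optimized. At $p=2$ the exact expression in Eq 2 remains more precise than Eq 6. An error of order $\|H\|$ does occur in Eq 6, since $H=I_d$ with $d\ge48$ has $R_2=d$ and $2/\alpha_2=d+2$. We do not know whether the logarithm is needed.

After an example and a review of earlier work, Section 3 derives Eq 8 and Section 4 proves the Theorem. Appendix A contains the properties of $\Lambda_p$, including Eq 7. Appendix B proves one probability estimate, and Appendix C proves Eq 9.

### 1.1 Example

Take $H=I_d$ and $p=\theta d$ with $\theta>0$ fixed. Then $\Lambda_p=d\,\Lambda(\theta)$, where $\Lambda(\theta)$ is the value of $\Lambda_\theta$ for $d=1$ and $H=1$. The Theorem gives

$$\lim_{d\to\infty}d\,\alpha_{\theta d}=\frac2{\max\{1,\Lambda(\theta)\}}$$

Numerically, $\Lambda(\theta)=1$ at $\theta\approx0.54$, and $\Lambda(2)\approx2.66$. So all moments up to order about $0.54d$ share the threshold $2/d$ to leading order, while the moment of order $2d$ requires $\alpha$ below about $0.75/d$.

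For a decaying spectrum, take $s_i=1/i$. Now $\operatorname{Tr}H^2$ is bounded, so Eq 6 and Eq 7 give, uniformly in $d$ and $p$,

$$\frac2{\alpha_p}=\max\{\log d,\ c_0p\}+O\big(\log(p+2)\big)$$

## 2 Previous results

For the second moment and Gaussian observations, the exact stability condition goes back to Horowitz and Senne [8] and Feuer and Weinstein [6]. It is equivalent to the second formula in Eq 2. Valeyre [18] gives a recent treatment that includes mini-batches. For general observations the threshold is a generalized eigenvalue of a $d^2\times d^2$ problem [2, 4, 9, 13]. Paquette, Lee, Pedregosa and Paquette [14] found a critical step size set by the trace in a high-dimensional limit.

Ma and Ying [12] express stability of higher moments through tensor powers of the update. This is an eigenvalue problem whose size grows rapidly with $d$ and $p$. Sufficient conditions in more general settings, with step sizes that shrink as $p$ grows, are given in [5, 11, 15]. They do not identify the threshold.

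The closest work is that of Gürbüzbalaban, Şimşekli and Zhu [7]. They relate the tail index of SGD to the equation $\rho_p=1$. For isotropic Gaussian observations they show

$$\rho_p=E\|A_1e_1\|^p$$

Damek and Mentemeier [3] complete these arguments and extend the identity to rotation invariant laws. For other covariances, [7] gives the bound $\rho_p\le E\|A_1\|^p$. With batch size one and $d\ge2$ this cannot certify convergence, because $\|A_1\|\ge1$. Jiao and Keller-Ressel [10] allow anisotropic data, and bound the tail index of a diffusion approximation to SGD. We know of no earlier formula for $\alpha_p$ with $p\ne2$ that is asymptotically exact for all covariances.

Several of our tools are classical. Treating even moments of a random matrix product by a finite eigenvalue problem is the replica method, see for example [19]. The inner product in Section 3.1 is that of Fischer and Bargmann [1]. The Gaussian eigenvectors in Section 3.3 are the squeezed states of quantum optics. The new steps are the representation of one SGD step in Eq 11, and the estimates that turn it into a threshold with an error independent of dimension.

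## 3 Derivation of the growth rate

Rotating coordinates and rescaling $\alpha$, we assume from now on that $H=\operatorname{diag}(s)$ and $s_1=1$. This loses nothing, since $R_p$ is homogeneous of degree one in $H$. We write $S=\operatorname{Tr}H$ and $\Pi_k=A_k\cdots A_1$.

### 3.1 Operator form of the SGD step

The sequence $E\|\Pi_k\|^p$ is submultiplicative. Hence $\rho_p$ exists and $E\|\Pi_k\|^p\ge\rho_p^k$. By Jensen's inequality, $\rho_p^{1/p}$ is nondecreasing in $p$.

Let $\eta_0\neq0$. For each unit vector $v$, the quantity $v'\eta_1$ is a nonzero polynomial in $x_1$. By compactness, $\min_{\|v\|=1}E|v'\eta_1|^p>0$. Taking for $v$ a top right singular vector of $A_k\cdots A_2$ gives $E\|\eta_k\|^p\ge c\,E\|\Pi_{k-1}\|^p$ with $c>0$ independent of $k$. This proves the description of $\rho_p$ in Section 1.

For the rest of Section 3, $p\ge2$ is even. Let $\mathcal P_p$ be the space of homogeneous polynomials of degree $p$ in $u\in\mathbb R^d$ that are even in each coordinate. Declare the monomials $u^m/\sqrt{m!}$ to be orthonormal, where $m$ runs over multi-indices with even entries. Define

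$$Qf=(u'Hu)f,\qquad \Delta f=\sum_is_i\partial_i^2f,\qquad D_\tau f(u)=f\big((I-\tau H)u\big)$$

Then $Q$ is the adjoint of $\Delta$, and both have nonnegative entries in this basis. The operator $D_\tau$ is diagonal, with entries $\prod_i(1-\tau s_i)^{m_i}$. These are nonnegative for every real $\tau$, because each $m_i$ is even. Therefore

$$G_\tau=\sum_{j=0}^{p/2}\frac{(\tau/2)^{2j}}{j!^2}\,Q^jD_\tau\Delta^j \tag{10}$$

is positive semidefinite on $\mathcal P_p$ for every real $\tau$.

Let $Tf(u)=Ef(A_1u)$. We claim that

$$T=\int_0^\infty e^{-t}\,G_{\alpha t}\,dt \tag{11}$$

Both sides act on all homogeneous polynomials of degree $p$. That space is spanned by the powers $f(u)=(v'u)^p$, so it suffices to check these. Put $a=u'Hv$ and $b=\sqrt{(u'Hu)(v'Hv)}$, and let $\vartheta$ be a uniform angle. We have

$$\Delta^jf=\frac{p!}{(p-2j)!}(v'Hv)^j(v'u)^{p-2j},\qquad E\cos^{2j}\vartheta=\frac{(2j)!}{4^jj!^2}$$

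Substituting in Eq 10 and using the binomial theorem gives

$$G_\tau f(u)=E\big(v'u-\tau(a+b\cos\vartheta)\big)^p$$

On the other side, $(u'x)(v'x)$ has the law of $\frac{a+b}2g_1^2+\frac{a-b}2g_2^2$ with $g_1,g_2$ independent standard normals. In polar coordinates this is $t(a+b\cos\vartheta)$, where $t$ is a standard exponential independent of $\vartheta$. This proves Eq 11.

It follows that $T$ preserves $\mathcal P_p$ and is positive semidefinite there. For $p=2$ its matrix is $I-2\alpha H+2\alpha^2H^2+\alpha^2ss'$, the matrix $B$ of [2].

Finally, $T^kf(u)=Ef(\Pi_ku)$, so the spectral radius of $T$ is at most $\rho_p$. The choice $f(u)=\|u\|^p$, together with $\|\Pi_k\|\le\sum_i\|\Pi_ke_i\|$, gives the reverse inequality. Writing $\|\cdot\|_p$ for the operator norm on $\mathcal P_p$, we get

$$\rho_p=\|T\|_p \tag{12}$$

### 3.2 One coordinate

Fix $\mu>0$ and $z>\max(1,2\mu-1)$. Let $q\in(0,1)$ be the smaller root of

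$$\mu z(1+q^2)=(z^2-1+2\mu)q,\qquad\text{equivalently}\qquad \frac{(1-q)^2}q=\frac{(z-1)(z+1-2\mu)}{\mu z} \tag{13}$$

Put $y=\mu q/z$ and $n=q^2/(1-q^2)$. Then $y$ is the smaller root of $z^2y^2-(z^2-1+2\mu)y+\mu^2=0$. The discriminant is $(z^2-1)(z+1-2\mu)(z-1+2\mu)$. Solving for $y$ and comparing with Eq 3 gives

$$e^{-2L(\mu,z)}=1-y \tag{14}$$

In particular $0<y<1$ and $L>0$. Differentiating the equation for $y$ gives $z\,\partial_zy=-2(1-y)n$, so

$$z\,\partial_zL=-n$$

Write $q_i,n_i$ for these quantities at $\mu=\tau s_i$. The derivative in $\log z$ of the bracket in Eq 4 is $p-\sum_in_i$. By Eq 13, $n_1\to\infty$ at the left end of the range of $z$, and every $n_i\to0$ as $z\to\infty$. So the minimum in Eq 4 is attained, and at a minimizer

$$\sum_in_i=p \tag{15}$$

This subsection holds for all real $p>0$.

### 3.3 Norm of $G_\tau$

We show that for every $\tau>0$,

$$\frac{e^{\Phi_p(\tau)}}{37p^4}\le\|G_\tau\|_p\le e^{\Phi_p(\tau)} \tag{16}$$

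The idea is to view $G_\tau$ as one block of an operator on all degrees that factors over the coordinates.

Let $z$ be a minimizer in Eq 4 and let $Zf(u)=f(u/\sqrt z)$. Consider the infinite matrix

$$M=Z\,e^{\tau Q/2}\,D_\tau\,e^{\tau\Delta/2}\,Z$$

indexed by the even monomials of all degrees. Each entry is a finite sum. The matrix is symmetric, has nonnegative entries, and is positive semidefinite on finitely supported vectors. Its diagonal block in degree $p$ is $z^{-p}G_\tau$.

Apply $M$ to the unit vector

$$\psi(u)=\prod_i(1-q_i^2)^{1/4}e^{q_iu_i^2/2}$$

All terms are nonnegative, so sums may be rearranged and we can work one coordinate at a time. For $0<\mu a<1$ and $g$ standard normal,

$$e^{\mu\partial^2/2}e^{au^2/2}=Ee^{a(u+\sqrt\mu g)^2/2}=(1-\mu a)^{-1/2}\exp\frac{au^2}{2(1-\mu a)}$$

Use this with $a=q/z$ and then apply the remaining three factors of $M$. The function $e^{qu^2/2}$ is sent to $(1-y)^{-1/2}e^{\tilde qu^2/2}$, where

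$$\tilde q=\frac1z\Big(\mu+\frac{(1-\mu)^2q}{z-\mu q}\Big)$$

The equation $\tilde q=q$ is exactly Eq 13. By Eq 14,

$$M\psi=\lambda\psi,\qquad\lambda=\exp\sum_iL(\tau s_i,z)=z^{-p}e^{\Phi_p(\tau)}$$

All coefficients of $\psi$ are positive. By the Schur test, $M$ is a bounded operator of norm $\lambda$. Restricting to degree $p$ gives the upper bound in Eq 16.

Since $M$ is positive semidefinite, we also have $M\succeq\lambda\psi\psi'$. Test this on $\psi_p$, the part of $\psi$ of degree $p$:

$$z^{-p}\|G_\tau\|_p\|\psi_p\|^2\ge\lambda\|\psi_p\|^4$$

Appendix B deduces from Eq 15 that $\|\psi_p\|^2\ge1/(37p^4)$. This gives the lower bound.

### 3.4 From $G_\tau$ to $T$

For a unit vector $f\in\mathcal P_p$, let $\phi(t)=\langle f,G_{\alpha t}f\rangle$. This is a polynomial of degree at most $p$ that is nonnegative on the real line. By Eq 11, $\langle f,Tf\rangle=\int_0^\infty e^{-t}\phi(t)\,dt$.

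*Lower bound.* Write $\phi$ as a sum of squares of polynomials of degree at most $p/2$. Expand each of them in Laguerre polynomials. These are orthonormal for the weight $e^{-t}$ and are bounded in absolute value by $e^{t/2}$ for $t\ge0$ [17, Eq 7.21.3]. Cauchy–Schwarz then gives, for $t\ge0$,

$$e^{-t}\phi(t)\le(p/2+1)\langle f,Tf\rangle\le p\,\rho_p$$

Maximize over $f$ and $t$ and use Eq 16. This is the lower bound in Eq 8.

*Upper bound.* By Eq 16, $\phi(t)\le e^{\Gamma+t}$ for $t\ge0$. So the interval $[0,10p]$ contributes at most $10pe^\Gamma$ to the integral. Also $|\phi|\le e^{\Gamma+p}$ on $[0,p]$. The Chebyshev bound on the growth of a polynomial outside an interval gives

$$\phi(t)\le e^{\Gamma+p}(4t/p)^p\le e^{\Gamma+t/2}\qquad(t\ge10p)$$

The rest of the integral is thus at most $e^\Gamma$. With Eq 12, this completes Eq 8.

## 4 Derivation of asymptotic convergence

We use three facts about $\Lambda_p$ that are proved in Appendix A. They hold for all real $p'\ge p>0$.

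$$c_0p\le\Lambda_p\le12p+S/2 \tag{17}$$

$$0\le R_{p'}-R_p\le24(p'-p) \tag{18}$$

$$\Lambda_p\ge S\quad\Longrightarrow\quad\Lambda_p=\sup_{\tau\ge1/20}2\Phi_p(\tau)/\tau \tag{19}$$

### 4.1 Rates that diverge

First we show that

$$2/\alpha\le S-3\quad\Longrightarrow\quad\rho_p>1\ \text{ for all }p>0 \tag{20}$$

Let $u$ be a unit vector and $A=I-\alpha xx'$. Put $a=\alpha(u'x)^2$ and $x_\perp=x-(u'x)u$. Then

$$\|Au\|^2=(1-a)^2+a\,\alpha\|x_\perp\|^2$$

Given $u'x$, the vector $x_\perp$ is Gaussian with covariance $V=H-Huu'H/(u'Hu)$. This matrix satisfies $0\preceq V\preceq I$ and $\operatorname{Tr}V\ge S-1$. Whatever the conditional mean, for $t\geq0$ we have

$$E\big[e^{-t\|x_\perp\|^2}\,\big|\,u'x\big]\le\det(I+2tV)^{-1/2}\le(1+2t)^{-(S-1)/2}$$

Integrating over $t>0$ gives $E[\|x_\perp\|^{-2}\mid u'x]\le1/(S-3)$. By Jensen's inequality, $E[\log(\alpha\|x_\perp\|^2)\mid u'x]\ge\log2$.

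The function $w\mapsto\log((1-a)^2+ae^w)$ is convex and nondecreasing. A second use of Jensen's inequality gives

$$E\log\|Au\|^2\ge E\log(1+a^2)\ge E\log(1+\alpha^2s_d^2g^4)>0$$

where $g$ is standard normal. The bound does not depend on $u$. So $E\log\|\eta_k\|$ grows at least linearly, and Eq 20 follows.

Now suppose $\rho_p\le1$. By Eq 20, $2/\alpha>S-3$.

If $p<2$, Eq 17 gives $R_p\le S+24$, and so $2/\alpha>R_p-27$.

If $p\ge2$, let $p_0$ be the largest even integer not exceeding $p$. Then $\rho_{p_0}\le1$, and Eq 8 gives

$$\Phi_{p_0}(\tau)\le\tau/\alpha+\log(37p^5)\qquad\text{for all }\tau>0$$

When $\Lambda_{p_0}\ge S$, Eq 19 turns this into $\Lambda_{p_0}\le2/\alpha+40\log(37p^5)$. When $\Lambda_{p_0}<S$, we have $R_{p_0}=S<2/\alpha+3$. In both cases Eq 18 gives

$$2/\alpha\ge R_p-48-40\log(37p^5)$$

This proves the divergence half of the Theorem.

### 4.2 Additional bounds on $G_\tau$

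Eq 8 cannot prove convergence, because $\rho_p$ may be arbitrarily close to 1 when $H$ has small eigenvalues. We need bounds on $G_\tau-I$ that become small together with those eigenvalues.

Let $h$ be the diagonal operator with entries $h(m)=\sum_is_im_i$. On $\mathcal P_p$ these lie in $(0,p]$. Let $I_0(y)=\sum_j(y/2)^{2j}/j!^2$ be the modified Bessel function. For even $p\ge2$ we show that, on $\mathcal P_p$,

$$G_\tau\preceq e^{-\tau h}I_0\big(\tau e^\tau\sqrt{h(h+S)}\big)\qquad(0\le\tau\le1) \tag{21}$$

$$G_\tau-I\preceq\Big(\tau+\frac{\tau^2(p+S)}4\Big)e^{\Phi_p(\tau)}\,h\qquad(\tau>0) \tag{22}$$

Write $f_m$ for the coefficients of $f$ in the orthonormal basis. Then

$$(\Delta f)_m=\sum_is_i\sqrt{(m_i+1)(m_i+2)}\,f_{m+2e_i}$$

and by Cauchy–Schwarz

$$(\Delta f)_m^2\le(h(m)+S)\sum_is_i(m_i+2)f_{m+2e_i}^2$$

Let $W$ be diagonal with nonnegative entries. Multiply the last inequality by $W(m)$, sum over $m$, and shift the index. This gives

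$$QW\Delta\preceq h(h+S)\widetilde W,\qquad\widetilde W(m)=\max_{i:\,m_i\ge2}W(m-2e_i) \tag{23}$$

with $\widetilde W(0)=0$.

For $0\le\tau\le1$ we have $D_\tau\preceq e^{-\tau h}$. Since $h(m)-2\le h(m-2e_i)\le h(m)$, induction on $j$ using Eq 23 gives, in every degree,

$$Q^jD_\tau\Delta^j\preceq e^{-\tau h}\big(e^{2\tau}h(h+S)\big)^j$$

Summing as in Eq 10 proves Eq 21.

For Eq 22, consider first the term $j=0$ of Eq 10. An entry of $D_\tau$ can exceed 1 only if $\tau s_i>2$ for some $i$ with $m_i\ge2$. In that case $\tau h(m)\ge1$. Every entry is at most $\|G_\tau\|_p\le e^{\Phi_p(\tau)}$. Hence $D_\tau-I\preceq\tau e^{\Phi_p(\tau)}h$.

The terms with $j\ge1$ have sum at most $\frac{\tau^2}4QG_\tau\Delta$, where this $G_\tau$ acts on $\mathcal P_{p-2}$. Its norm there is at most $e^{\Phi_p(\tau)}$. This follows from Eq 16 because $\Phi_p$ increases with $p$, and for $p=2$ the norm is 1. Eq 23 with $W=I$ gives $Q\Delta\preceq(p+S)h$, and Eq 22 follows.

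### 4.3 Rates that converge

Let $p\ge2$ be even and put $N=1/\alpha$. Assume

$$2N\ge R_p+2\delta,\qquad\delta=K\log p$$

where $K$ is a large absolute constant. We show that $T\prec I$.

By Eq 11,

$$T-I=N\int_0^\infty e^{-N\tau}(G_\tau-I)\,d\tau$$

Split the integral at $\tau_1=1/40$. Use Eq 21 below $\tau_1$ and Eq 22 above it. The resulting upper bound is a function of the diagonal operator $h$. It is therefore enough to show that this function is negative at every number $h\in(0,p]$.

Put $\omega=\sqrt{h(h+S)}$. By Eq 17 and the assumption, $h\le p\le2N$ and $S\le2N-2\delta$. Hence

$$\omega^2\le4Nh,\qquad(N+h)^2-\omega^2=N^2+h(2N-S),\qquad\omega\le N+h\le3N$$

The last two relations give $N+h-\omega\ge N/6$.

Our function of $h$ is at most $J_1+J_2+J_3$, where

$$J_1=N\int_0^\infty e^{-N\tau}\big[e^{-\tau h}I_0(\tau\omega)-1\big]d\tau$$

$$J_2=N\int_0^{\tau_1}e^{-(N+h)\tau}\big[I_0(\tau e^\tau\omega)-I_0(\tau\omega)\big]d\tau$$

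$$J_3=Nh\int_{\tau_1}^\infty(2\tau+N\tau^2)\,e^{\Phi_p(\tau)-N\tau}d\tau$$

Here $J_3$ also pays for extending the range of $J_1$ beyond $\tau_1$. For this we used $1-e^{-\tau h}I_0(\tau\omega)\le\tau h$ and $\Phi_p\ge0$.

*The term $J_1$.* The Laplace transform of $I_0$ is $\int_0^\infty e^{-a\tau}I_0(\omega\tau)d\tau=(a^2-\omega^2)^{-1/2}$ for $a>\omega$. So $J_1=(1+v)^{-1/2}-1$ with $v=h(2N-S)/N^2\in[0,4]$. On this interval $(1+v)^{-1/2}-1\le-v/8$, and thus

$$J_1\le-\frac{\delta h}{4N^2}$$

*The term $J_2$.* As a function of $y^2/4$, $I_0(y)$ is increasing and bounds its own derivative. Also $I_0(y)\le e^y$. For $\tau\le\tau_1$ we have $e^{2\tau}-1\le3\tau$, so

$$I_0(\tau e^\tau\omega)-I_0(\tau\omega)\le\frac{\tau^2\omega^2(e^{2\tau}-1)}4I_0(\tau e^\tau\omega)\le3Nh\tau^3e^{\tau e^\tau\omega}$$

In the same range $e^\tau-1\le1/36$, which gives $N+h-e^\tau\omega\ge N/12$. Therefore

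$$J_2\le3N^2h\int_0^\infty\tau^3e^{-N\tau/12}d\tau=18\cdot12^4\,\frac h{N^2}$$

*The term $J_3$.* Let $\gamma=N-\Lambda_p/2$, so that $\Phi_p(\tau)-N\tau\le-\gamma\tau$ and $\gamma\ge\delta$. There are two cases.

- If $N\le24p$, then $N\le p^6$, and $\gamma\ge\frac K6\log N$.
- If $N>24p$, then Eq 17 gives $\gamma\ge N-6p-S/4\ge N/4$.

Since $N\ge K\log2$, a large enough $K$ ensures $N\ge11$ and $\gamma\ge200\log N$ in both cases. Then

$$J_3\le Nh\,e^{-(\gamma-1)/40}\int_0^\infty(2\tau+N\tau^2)e^{-\tau}d\tau\le\frac{3h}{N^3}\le\frac h{N^2}$$

Adding the three terms,

$$T-I\preceq\Big(-\frac{K\log2}4+18\cdot12^4+1\Big)\frac h{N^2}$$

For large $K$ the right side is negative definite. As $T\succeq0$, Eq 12 gives $\rho_p<1$.

For real $p>0$, apply this to the smallest even integer $p_1\ge p$. We have $\log p_1\le\log(p+2)$, and $R_{p_1}\le R_p+48$ by Eq 18. Since $\rho_{p_1}<1$ implies $\rho_p<1$, the Theorem is proved. ∎

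## 5 Appendix

## A Properties of $\Lambda_p$

Throughout, $s_1=1$ and $p>0$ is real. We use $q,y,n$ from Section 3.2. By Eq 14,

$$L\le\frac y{2(1-y)} \tag{24}$$

### A.1 Size

Since $L>0$, we have $\Phi_p(\tau)\ge p\log(2\tau-1)$ for $\tau>1$. This gives $\Lambda_p\ge c_0p$.

For an upper bound, take $c>c_0$ and $z=e^{c\tau/2}$. This $z$ is admissible in Eq 4, by the definition of $c_0$. Eq 13 gives $q\le2\mu z/(z^2-1)$. So at $\mu=\tau s_i$,

$$y\le\frac{2\mu^2}{z^2-1}\le\frac{2\tau s_i^2}c,\qquad y\le\tau e^{-c\tau/2}\le\frac2{ec}<\frac23$$

By Eq 24, $L(\tau s_i,z)\le3\tau s_i^2/c$. Hence

$$\Lambda_p\le cp+\frac{6\operatorname{Tr}H^2}c \tag{25}$$

Letting $c\downarrow c_0$ proves Eq 7. Taking $c=12$ and using $\operatorname{Tr}H^2\le S$ proves Eq 17.

### A.2 Continuity

For $p'\ge p$, positivity of $L$ gives

$$\Lambda_p\le\Lambda_{p'}\le\frac{p'}p\Lambda_p$$

So $\Lambda_p$ is continuous and nondecreasing. By Eq 25 it tends to 0 as $p\to0$.

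If $\Lambda_{p'}<S$, then $R_{p'}=R_p$. Otherwise Eq 17 gives $\Lambda_{p'}\le24p'$, and

$$R_{p'}-R_p\le\Lambda_{p'}-\Lambda_p\le(p'-p)\Lambda_{p'}/p'\le24(p'-p)$$

This is Eq 18.

### A.3 Small $\tau$

Let $\tau\le1/20$ and $z=1+\tau/90$. For $\mu\le\tau$, Eq 13 gives $(1-q)^2/q\ge(z-1)/\mu\ge1/90$, so $q\le9/10$. Also $y\le\mu q\le1/20$. By Eq 24, $L(\mu,z)\le9\mu/19$. Therefore

$$\frac{2\Phi_p(\tau)}\tau\le\frac p{45}+\frac{18S}{19}$$

If $\Lambda_p\ge S$, the right side is at most $0.97\Lambda_p$, because $p\le\Lambda_p$. This proves Eq 19.

### A.4 Slope

There is an absolute constant $c_1>0$ such that

$$\Lambda_p\ge S,\quad p'\ge p\quad\Longrightarrow\quad\Lambda_{p'}-\Lambda_p\ge c_1(p'-p) \tag{26}$$

We first compare $L$ with $n$. Eliminating $\mu$ between Eq 13 and Eq 14 gives

$$e^{2L}=1+nw,\qquad w=\frac{(z^2-1)(1-q^2)}{(z-q)^2}=1-\frac{(1-zq)^2}{(z-q)^2}$$

The second form shows $w\le1$. The first shows $w\le(z^2-1)\frac{1+q}{1-q}\le4(z^2-1)(1+n)$. Consequently

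$$\frac Ln\le\frac{\log(1+n)}{2n}\le\frac1{2\sqrt{1+n}},\qquad\frac Ln\le\frac w2\le2(z^2-1)(1+n)$$

Multiplying the square of the first bound by the second eliminates $n$. We obtain

$$L\le n\min\big\{1/2,\ (z^2-1)^{1/3}\big\}$$

It suffices to prove Eq 26 for $p'\le2p$ and then iterate. By Eq 19, we can choose $\tau\ge1/20$ with $2\Phi_p(\tau)/\tau$ at least $p$ and arbitrarily close to $\Lambda_p$. Let $z$ be a minimizer for $\Phi_{p'}(\tau)$. By Eq 15,

$$\frac\tau4\le\frac{\Phi_{p'}(\tau)}{p'}\le\log z+\min\big\{1/2,\ (z^2-1)^{1/3}\big\}$$

For $\tau\ge4$ this gives $\log z\ge\tau/8$. For $1/20\le\tau\le4$ it bounds $\log z$ below by a positive absolute constant. In both cases $\log z\ge c_1\tau/2$ for an absolute $c_1>0$. Now Eq 26 follows from

$$\Phi_{p'}(\tau)\ge\Phi_p(\tau)+(p'-p)\log z$$

## B Weight of $\psi$ in degree $p$

Let $k=p/2$. Expanding $\psi$ in the orthonormal basis shows that $\|\psi_p\|^2=P(X=k)$, where $X$ is a nonnegative integer random variable with generating function

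$$F(w)=\prod_i\Big(\frac{1-q_i^2}{1-q_i^2w}\Big)^{1/2}$$

By Eq 15,

$$EX=\frac12\sum_in_i=k,\qquad\operatorname{Var}X=\frac12\sum_in_i(1+n_i)\le3k^2$$

We use a theorem of Steutel and van Harn [16]: if a generating function has $F(0)>0$ and the Taylor coefficients of $F'/F$ are nonnegative and nonincreasing, then the distribution is unimodal. Here those coefficients are $\frac12\sum_iq_i^{2j+2}$, so the theorem applies.

Write $P_k=P(X=k)$. By unimodality, on at least one side of $k$ every point has probability at most $P_k$. Let $Y$ be the deviation on that side, either $(X-k)_+$ or $(k-X)_+$. Since $EX=k$,

$$EY=\tfrac12E|X-k|\ge\tfrac12(1-P_k)$$

Splitting at $b=12k^2=3p^2$ gives

$$EY\le P_kb^2+\frac{\operatorname{Var}X}b\le9p^4P_k+\frac14$$

Together these give $P_k\ge1/(36p^4+2)\ge1/(37p^4)$.

## C Asymptotic distribution of SGD

With label noise $\xi_k$, the recursion becomes $\eta_k=A_k\eta_{k-1}+\alpha\xi_kx_k$. We keep $s_1=1$ and $N=1/\alpha$, so $\ell=\log(N+2)$. For large $C'$, the hypothesis $2N\ge S+C'\ell$ implies $\alpha<\alpha_m$, and hence $\rho_2<1$. The series

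$$\eta_\infty=\alpha\sum_{k\ge1}\xi_kA_1\cdots A_{k-1}x_k$$

then converges in $L^2$, and its law is the stationary distribution.

If $\rho_p<1$, then $E\|\eta_\infty\|^p<\infty$. This follows from Minkowski's inequality, or from subadditivity of $t^p$ when $p<1$.

If $\rho_p>1$, then $p>2$. Condition on all observations and on $\xi_k$, and apply Jensen's inequality. For every $k$ this gives

$$E\|\eta_\infty\|^p\ge\alpha^pE|\xi_k|^p\,E\|A_1\cdots A_{k-1}x_k\|^p\ge c\,\rho_p^{k-1}$$

with $c>0$ independent of $k$. So the $p$th moment is infinite.

It remains to find exponents of each kind near $\hat\kappa$. By Appendix A.2, Eq 17 and Eq 26, the equation $\Lambda_p=2N$ has a unique solution $\hat\kappa$, and $\hat\kappa\le2N$. Let $C$ be the constant of the Theorem and put $\varepsilon_0=C\log(2N+2)\le2C\ell$.

For $C'\ge2C$ we have $2N-\varepsilon_0\ge S$. Choose $p_-\le\hat\kappa$ with $\Lambda_{p_-}=2N-\varepsilon_0$. The Theorem gives $\rho_{p_-}<1$, and Eq 26 gives $\hat\kappa-p_-\le2C\ell/c_1$.

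Next let $p_+=\hat\kappa+C'\ell$. By Eq 26, $R_{p_+}\ge2N+c_1C'\ell$. We also have $\log(p_++2)\le2\ell+\log(1+C'\ell)$ and $\ell\ge\log2$. So $c_1C'\ell\ge C\log(p_++2)$ once $C'$ is a large enough absolute constant, and the Theorem gives $\rho_{p_+}>1$.

The supremum in Eq 9 therefore lies between $p_-$ and $p_+$. Taking also $C'\ge2C/c_1$ proves Eq 9.
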